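\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mJ}{\mathcal{J}}

\begin{document}

\title{Computational Complexity of Variable Selection\\ in Double Sparsity Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In double sparsity kernel learning, the regression function is a sum of $m$ kernel functions that involve only $d$ of the $p$ predictors. The theory of the method concerns the global solution of a non-convex problem, and leaves open whether the relevant predictors can be found without searching through subsets of size $d$. We answer this question for the Gaussian kernel. If the error is independent of the predictors, a test of one predictor at a time selects exactly the relevant ones from $O(\log p)$ observations, in time nearly linear in $p$. The predictors may be dependent, and no marginal signal is assumed. If the error is heteroscedastic and the predictors are independent, the cost is determined by the number of kernels: for $m\ge2$ and any $d\ge\log_2m$, order $p^{\lfloor\log_2m\rfloor}$ statistical queries are necessary and sufficient. The corresponding sample size is $\log p$ times a polynomial in the inverse signal strength, with no separation between the kernel centers. If heteroscedasticity and dependence are both allowed, three kernels already force $p^{\Omega(d)}$ queries. In the two tractable cases we also obtain an estimator with a near parametric rate that is represented by a bounded number of observations.
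\end{abstract}

\section{Introduction}

Regression problems with many predictors raise two separate questions: how many observations are needed to identify the useful predictors, and how much computation. For smooth nonlinear models the first question is well understood. When a fixed number $d$ of the $p$ predictors is relevant, order $\log p$ observations suffice \citep{CD}. The procedures behind such results examine about $p^d$ subsets, because a predictor may act only through its interactions with the others.

Faster methods rely on assumptions about the signal. Screening procedures require each relevant predictor to be marginally associated with the response \citep{FL,LZZ,MZ}. The forward method of \citet{AC} requires that every insufficient set can be improved by adding a single predictor. In kernel learning, \citet{Allen} attached a weight to each predictor and penalized the weights. \citet{RLJ21,RLJ25} studied the stationary points of such objectives, and obtained guarantees for main effects and hierarchical interactions.

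\citet{DOSK} added a second kind of sparsity. Their DOuble Sparsity Kernel (DOSK) method selects observations as well as variables, and their theory assumes that the regression function is a combination of only $m$ weighted kernel functions. They allow dependent predictors and heteroscedastic errors. Their statistical theorems are stated for the global minimizer of the DOSK objective, whereas their algorithm is only claimed to reach a stationary point. It is therefore unclear whether their model can be learned efficiently by any method, and in particular whether a small $m$ helps to find the variables.

Two results in learning theory are close to this question. For independent predictors and a given regression model, \citet{JMS} expressed the number of statistical queries needed for variable selection in terms of the subsets of predictors on which a signal is detectable. Their theorem does not say which subsets are detectable for a kernel expansion, and it does not cover dependent predictors. \citet{CM} showed that a mixture of $m$ Boolean subcubes is determined by its moments of order $2\log m$, while general mixtures of $m$ binary product distributions can require order $\sqrt m$. A Gaussian kernel expansion is also a sum of $m$ products, but its coefficients have both signs and its centers can be arbitrarily close.

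In this paper, we determine how the cost of exact variable selection in the Gaussian double sparsity model grows with $p$. Table~\ref{tab} gives the answer. Each of the three regimes rests on a different property of kernel expansions. First, the absolute value of an expansion is maximized at finitely many points, so that extreme responses reveal every relevant predictor marginally. Second, under independence, an expansion is controlled by its conditional means given $\log_2m$ predictors, uniformly over its coefficients and centers. Third, a suitable dependent design makes all conditional means of a three-kernel expansion vanish, up to an order proportional to $d$.

\begin{table}[htb]
\centering
\begin{tabular}{l|cc}
\hline
 & Error independent of predictors & Heteroscedastic error\\
\hline
Independent predictors & $O(p)$ & $\Theta(p^{\lfloor\log_2m\rfloor})$\\
Dependent predictors & $O(p)$ & $p^{\Theta(d)}$ for $m\ge3$\\
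\hline
\end{tabular}
\caption{Worst case number of statistical queries of constant tolerance needed for exact variable selection, when $m\ge2$ and $d\ge\log_2m$. Theorem~\ref{thm:sq} is the precise statement.}
\label{tab}
\end{table}

Section~\ref{sec:method} describes the model and two selection algorithms. Section~\ref{sec:theory} states their guarantees and the lower bounds, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendix.

\section{Methodology}
\label{sec:method}

\subsection{The Double Sparsity Model}

We observe independent copies $(x_i,y_i)$, $i=1,\ldots,n$, of $(X,Y)$, where $X\in[0,1]^p$ and
\begin{equation}
Y=f_0(X)+\epsilon,\qquad f_0=b+g,\qquad g(x)=\sum_{l=1}^m a_lK_w(z_l,x).
\label{eq:model}
\end{equation}
The centers $z_l$ and the weight vector $w$ lie in $[0,1]^p$. Unless stated otherwise, $K_w$ is the weighted Gaussian kernel
\[
K_w(z,x)=\exp\Big\{-\sum_{j=1}^p\theta_j(x_j-z_j)^2\Big\},\qquad \theta_j=\gamma w_j^2 .
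\]
Theorem~\ref{thm:linear} also covers the Laplacian kernel $\exp(-\sum_j\theta_j|x_j-z_j|)$, for which $\theta_j=\gamma w_j$. After rescaling $w$ we may take $\gamma\ge1$. The coefficients, centers and weights are unknown, and so are the distributions of $X$ and $\epsilon$. The goal is to recover $S=\{j:w_j>0\}$. We write
\[
d=|S|,\qquad k=\max(1,\lfloor\log_2m\rfloor).
\]

The $q$ {\em bins} of $[0,1]$ are the intervals $[(i-1)/q,i/q)$, with the last one closed. They are {\em dyadic} if $q$ is a power of two. For a subset $I$ of $[0,1]$, $|I|$ is its length. We write $\pr_n$ for the empirical distribution, $\|\cdot\|_\infty$ for the supremum norm on the unit cube, and $\|f\|_2^2=Ef(X)^2$.

\subsection{Selection with Homoscedastic Errors}

Suppose that, given the relevant predictors, each noise predictor has density at most $\Lambda$. If $\epsilon$ is independent of $X$, the same bound holds given any event defined by $Y$. We will show that every relevant predictor violates this bound among the large responses or among the small ones. Accordingly, define
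\begin{equation}
\hat R_j=\sup_{I,H}\big\{\pr_n(X_j\in I,\,Y\in H)-\Lambda|I|\,\pr_n(Y\in H)\big\},
\label{eq:R}
\end{equation}
where $I$ ranges over the dyadic bins of length at least $1/n$, and $H$ over the open half-lines.

\begin{center}
\begin{tabular}{p{0.92\textwidth}}
\hline
{\bf Algorithm 1} (error probability $\delta$):\\
\hline
1. Compute $\hat R_j$ for $j=1,\ldots,p$.\\
2. Set $t_n=c_0(1+\Lambda)\{\log(2p/\delta)/n\}^{1/2}$, with the universal constant $c_0$ of (\ref{eq:vc}).\\
3. Return $\{j:\hat R_j>t_n\}$.\\
\hline
\end{tabular}
\end{center}

\noindent{\bf Remark 1}: Algorithm 1 takes $O(pn\log n)$ operations. Sort the responses once. For each predictor and each bin length, pass through the data in both orders while updating the bin counts, treating tied responses together. The score of a bin can increase only when its count does, so each pass costs $O(n)$.

\subsection{Selection with Independent Predictors}

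A heteroscedastic error can mask the tails of $f_0(X)$, so the second algorithm uses only conditional means. For a nonempty set $U$ of predictors, let
\[
\hat D(U)=\max_{(I_j)_{j\in U}}\Big|\frac1n\sum_{i=1}^ny_i\prod_{j\in U}\big\{\ind(x_{ij}\in I_j)-\pr_n(X_j\in I_j)\big\}\Big|,
\]
where each $I_j$ is one of $q$ bins. We say that $U$ is {\em accepted} if $\hat D(U)>\omega$.

\begin{center}
\begin{tabular}{p{0.92\textwidth}}
\hline
{\bf Algorithm 2} (number of bins $q$, threshold $\omega$):\\
\hline
1. Test every set $U$ with $1\le|U|\le k$.\\
2. For every $U$ accepted in Step 1 and every $j\notin U$, test $U\cup\{j\}$.\\
3. Return the union of all accepted sets.\\
\hline
\end{tabular}
\end{center}

\section{Statistical Learning Theory}
\label{sec:theory}

We begin with three assumptions. They involve constants $\kappa\in(0,1/2]$, $\Lambda\ge1$ and $\sigma\ge0$.

\medskip
\noindent{\bf Assumption 1}: $|b|+\sum_l|a_l|\le1$, $\mathrm{var}\{f_0(X)\}\ge\kappa^2$, and $\theta_j\ge\kappa$ for $j\in S$.

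\medskip
The first inequality fixes the scale of $Y$. Every non-constant $f_0(X)$ of the form (\ref{eq:model}) satisfies the other two for some $\kappa$. Nothing is required of the main effects or of the distances between centers.

\medskip
\noindent{\bf Assumption 2}: $X_S$ has a density that is at least $\Lambda^{-d}$ on $[0,1]^S$. For $j\notin S$ and every interval $I$, $\pr(X_j\in I\mid X_S)\le\Lambda|I|$.

\medskip
The lower bound is the design condition of \citet{DOSK}. Some condition on the noise predictors must be added, since a copy of a relevant predictor cannot be told from the original. Ours leaves the dependence among noise predictors unrestricted, and $\Lambda$ need not be close to one.

\medskip
\noindent{\bf Assumption 3}: $E(e^{s\epsilon}\mid X)\le e^{s^2\sigma^2/2}$ for all real $s$.

\medskip
This implies $E(\epsilon\mid X)=0$ and permits heteroscedasticity. We do not use the local convexity and derivative assumptions of \citet{DOSK}. The two tractable cases are given by the following conditions, which are never needed together.

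\medskip
\noindent{\bf Condition E}: The error $\epsilon$ is independent of $X$.

\noindent{\bf Condition P}: The predictors are independent, and those in $S$ have densities at least $1/\Lambda$.

\begin{theorem}
\label{thm:linear}
Let the kernel be Gaussian or Laplacian, and suppose that Assumptions 1--3 and Condition E hold. There is a constant $C$, depending only on $(m,d,\gamma,\kappa,\Lambda,\sigma)$, such that for every $\delta\in(0,1)$ and $n\ge C\log(2p/\delta)$, Algorithm 1 returns $S$ with probability at least $1-\delta$.
\end{theorem}

Thus the marginal signal that screening methods assume is always present in this model, and it can be separated from the association that noise predictors inherit through the design. Filtering on large responses was used by \citet{CMeka} for polynomials of Gaussian inputs. Here it succeeds because $|g|$ has finitely many maximizers. For the modes of Gaussian mixture densities, finiteness was proved by \citet{Wang} using a theorem of \citet{Ax}; see also \citet{Okuno} and \citet{AR}. Lemma~\ref{lem:peaks} applies that idea to signed expansions on a cube.

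The next theorem explains why Algorithm 2 can stop its exhaustive search at order $k$. For independent predictors and $T\subset S$, let $g^T(x_T)=Eg(x_T,X_{S\setminus T})$. In particular, $g^\emptyset=Eg(X)$.

\begin{theorem}
\label{thm:ineq}
Let the predictors be independent, with arbitrary distributions on $[0,1]$. There is a constant $C$, depending only on $(m,\gamma)$, such that every $g$ in (\ref{eq:model}) with $d\ge1$ satisfies
\[
\|g\|_\infty\le C\,d^{m-1}e^{\|\theta\|_1}\max_{T\subset S,\ |T|\le\log_2m}\|g^T\|_\infty .
\]
\end{theorem}

The constant depends neither on the coefficients nor on the centers. Hence the inequality remains effective when centers nearly coincide and large coefficients nearly cancel. This stability gives a polynomial sample size.

\begin{theorem}
\label{thm:indep}
Suppose that Assumptions 1--3 and Condition P hold. There are constants $c_1,c_2,c_3$, depending only on $(m,\gamma,\Lambda,\sigma)$, with the following property. Let $q=\lceil\kappa^{-c_1}\rceil$, $\omega=\kappa^{-c_2}$, $\delta\in(0,1)$ and $n\ge\kappa^{-c_3}\log(2p/\delta)$. Then, with probability at least $1-\delta$, Algorithm 2 returns $S$ within $\kappa^{-c_3}np^k$ operations.
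\end{theorem}

None of the exponents depends on $d$. The assumptions allow $d$ to be of order $1/\kappa$, and in that case the sample size is a polynomial in $d$ times $\log p$.

We now ask whether the exponent $k$ is necessary, and whether both conditions can be dropped. We use the statistical query model of \citet{Kearns}. An algorithm with tolerance $\tau$ adaptively chooses functions $\phi(x,y)$ with values in $[-1,1]$, and for each one receives an arbitrary number within $\tau$ of $E\phi(X,Y)$. It {\em selects} in a model if it returns $S$ with probability at least $2/3$, for every distribution in the model and all valid answers.

\begin{theorem}
\label{thm:sq}
Consider the model given by Assumptions 1--3, with $p>d$.
\begin{itemize}
\item[(a)] Fix $(m,d,\gamma,\kappa,\Lambda,\sigma)$. With a tolerance that does not depend on $p$, one can select using $O(p)$ queries under Condition E, $O(p^k)$ queries under Condition P, and $O(p^d)$ queries in general.
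\item[(b)] For all $m\ge2$ and $d\ge k$ there are constants $(\gamma,\kappa,\Lambda,\sigma)$ and $c>0$ such that every algorithm with tolerance $\tau$ that selects under Condition P makes at least $c\tau^2p^k$ queries.
\item[(c)] For $m=3$ and all $d\ge102$ there are constants $(\gamma,\kappa,\Lambda,\sigma)$ and $c>0$ such that every algorithm with tolerance $\tau$ that selects makes at least $c\tau^2p^{\lfloor d/102\rfloor+1}$ queries.
\end{itemize}
In (b) and (c), the constants do not depend on $p$ or $\tau$.
\end{theorem}

In the example behind (c), the response is bounded and the joint density of all $p$ predictors lies between $1/\Lambda$ and $\Lambda$. If its error is replaced by an independent normal one, Algorithm 1 solves the problem in nearly linear time. This replacement does not change the expectation of any query $\phi_0(x)+y\phi_1(x)$. For methods restricted to such queries, with $|\phi_0|+|\phi_1|\le1$, the lower bounds therefore persist under Condition E.

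Finally, exact selection yields the other two aims of DOSK, which are accurate estimation and data extraction.

\begin{corollary}
\label{cor}
Fix $(m,d,\gamma,\kappa,\Lambda,\sigma)$, let $\log p=o(n)$, and suppose that Assumptions 1--3 and either Condition E or Condition P hold. There is an estimator $\hat f=\hat b+\sum_{i=1}^n\hat\alpha_iK_{\hat w}(x_i,\cdot)$ with $\|\hat f-f_0\|_2^2=O_P\{\log(n)/n\}$ such that, with probability tending to one, $\hat w$ has support $S$ and at most $m\binom{2d}{d}$ of the $\hat\alpha_i$ are non-zero. On this event it is computed from the output of Algorithm 1 or 2 in $O(n^{C})$ further operations, where $C$ depends only on $(m,d)$.
\end{corollary}

\section{Discussion}
\label{sec:disc}

Sparsity in the number of kernels was introduced by \citet{DOSK} to improve prediction. Our results show that it also removes $d$ from the exponent of the search for variables, provided that the error is homoscedastic or the predictors are independent. Without either property it does not.

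These results concern the model, and make no claim about the iterates of the DOSK algorithm. The constant in Theorem~\ref{thm:linear} comes from a compactness argument and may be very large, and we have not studied either algorithm numerically. The lower bounds apply to statistical query algorithms, and the constants in Theorem~\ref{thm:sq}(c), including $\gamma$ and $\Lambda$, depend on $d$. The best constant in place of $102$ is open, as is the cost of the general case with at most two kernels.

\section*{Appendix}

\noindent{\bf Proof of Theorem~\ref{thm:linear}}: We regard $g$ as a function on $[0,1]^d$, and first prove two lemmas on its extreme values.

\begin{lemma}
\label{lem:peaks}
For either kernel, if $g\not\equiv0$, then the set $M$ of maximizers of $|g|$ on $[0,1]^d$ is finite.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:peaks}}: For the Laplacian kernel, suppose that $x_j\notin\{0,1,z_{1j},\ldots,z_{mj}\}$ for some $j$. With $e_j$ the $j$th unit vector and $h>0$ small, $g(x+he_j)+g(x-he_j)=2\cosh(\theta_jh)g(x)$. Hence $x\notin M$, and $M$ lies in a finite grid.

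For the Gaussian kernel we use the following case of \citet[Theorem 3]{Ax}. If $r\ge1$ and $y_1(t),\ldots,y_r(t)$ are analytic near $0$, vanish at $0$, and are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\ldots,y_r,e^{y_1},\ldots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

Suppose that $M$ is infinite. Its intersection with some relatively open face of the cube, possibly the interior, is then an infinite bounded semianalytic set. By the curve selection lemma \citep{Loj}, such a set contains a non-constant analytic arc $x(t)$, defined near $t=0$. Let $J$ be the set of free coordinates of the face. On the face,
\[
g(x)=\exp\Big(-\sum_{j\in J}\theta_jx_j^2\Big)\sum_lc_le^{\ell_l(x)},\qquad \ell_l(x)=2\sum_{j\in J}\theta_jz_{lj}x_j,
\]
for some constants $c_l$. Along the arc, $g\ne0$ and $\partial_jg=0$ for $j\in J$. Therefore
\begin{equation}
x_j(t)=\frac{\sum_lc_lz_{lj}e^{\ell_l(x(t))}}{\sum_lc_le^{\ell_l(x(t))}},\qquad j\in J.
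\label{eq:crit}
\end{equation}
Put $y_l(t)=\ell_l(x(t))-\ell_l(x(0))$. These functions are not all zero, by (\ref{eq:crit}). Relabel them so that $y_1,\ldots,y_r$ is a basis of their span over $\mathbb Q$. Every $e^{y_l}$ is algebraic over $\mathbb C(e^{y_1},\ldots,e^{y_r})$. By (\ref{eq:crit}), so are the $x_j(t)$, and hence so are $y_1,\ldots,y_r$. The transcendence degree in Ax's theorem is thus at most $r$, a contradiction. \hfill$\square$

\begin{lemma}
\label{lem:uniform}
There are $\eta\in(0,1]$ and a power of two $q$, depending only on $(m,d,\gamma,\kappa,\Lambda)$, with the following property. Under Assumption 1, for each $j\in S$ there is a union $V_j$ of bins of length $1/q$ such that $|V_j|\le1/(4\Lambda)$, and $|g(x)|\le\|g\|_\infty-\eta$ whenever $x_j\notin V_j$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:uniform}}: The expansions with $\sum_l|a_l|\le1$, $\theta\in[\kappa,\gamma]^d$ and $\|g\|_\infty\ge\kappa$ form a compact set in the supremum norm. It contains every $g$ allowed by Assumption 1. Fix $g_0$ in this set. By Lemma~\ref{lem:peaks}, there are finite unions $V_j$ of dyadic bins, with $|V_j|\le1/(4\Lambda)$, whose product is a neighborhood in the cube of all maximizers of $|g_0|$. Outside this product, $|g_0|\le\|g_0\|_\infty-3\eta_0$ for some $\eta_0\in(0,1]$. The same sets then work, with $\eta=\eta_0$, for all $g$ with $\|g-g_0\|_\infty<\eta_0$. Cover the compact set by finitely many such balls, and take the smallest $\eta_0$ and the finest bins. \hfill$\square$

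\medskip
We return to the theorem. Let $R_j$ be (\ref{eq:R}) with $\pr$ in place of $\pr_n$. If $j\notin S$, Condition E and Assumption 2 give $\pr(X_j\in I\mid X_S,\epsilon)\le\Lambda|I|$. Since $Y$ is a function of $(X_S,\epsilon)$, it follows that $R_j\le0$.

Now let $j\in S$. Changing the sign of $Y$ if necessary, assume that $G=\|g\|_\infty$ is the maximum of $g$. Since $g$ is $2\gamma$-Lipschitz in each coordinate, Assumption 2 gives
\[
\pr\{g(X)\ge G-\eta/2\}\ge v:=\{\eta/(4\gamma d\Lambda)\}^d .
\]
With $s=(2/\eta)\log(4/v)$, this implies $Ee^{sg(X)}\ge4e^{s(G-\eta)}$. By Lemma~\ref{lem:uniform}, the event $X_j\notin V_j$ contributes at most a quarter of this expectation. Put $Z=\ind(X_j\in V_j)-\Lambda|V_j|$, so that $|Z|\le1$. Then
\begin{equation}
E\{e^{sY}Z\}=Ee^{s\epsilon}\cdot E\{e^{sf_0(X)}Z\}\ge\tfrac12Ee^{sf_0(X)}\ge\tfrac12e^{-s},
\label{eq:tilt}
\end{equation}
where we used $Ee^{s\epsilon}\ge1$ and $|f_0|\le1$. Let $\Delta=\sup_yE\{Z\ind(Y>y)\}$. Splitting the integral $e^{sY}=\int se^{sy}\ind(Y>y)\,dy$ at a point $y_0$ gives
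\[
\tfrac12e^{-s}\le\Delta e^{sy_0}+e^{-sy_0}Ee^{2sY}\le\Delta e^{sy_0}+e^{-sy_0+2s+2s^2\sigma^2}.
\]
Choosing $e^{sy_0}=4e^{3s+2s^2\sigma^2}$ yields $\Delta\ge\Delta_0:=e^{-4s-2s^2\sigma^2}/16$. As $V_j$ consists of at most $q$ bins, $R_j\ge\Delta_0/q$ once $n\ge q$.

Rectangles in the plane have finite VC dimension. The uniform deviation bound for VC classes \citep[Chapters 2 and 3]{DL} and a union bound over $j$ give a universal $c_0$ such that, with probability at least $1-\delta$,
\begin{equation}
\max_j\sup_{I,H}\big|(\pr_n-\pr)(X_j\in I,\,Y\in H)\big|\le c_0\{\log(2p/\delta)/n\}^{1/2}.
\label{eq:vc}
\end{equation}
On this event $|\hat R_j-R_j|\le t_n$ for every $j$. No noise predictor is selected, and every relevant predictor is selected if $n\ge q$ and $2t_n<\Delta_0/q$. \hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:ineq}}: The main step is an inequality for power sums, in the spirit of \citet{Turan}. It is known that the monomials indexed by the hyperbolic cross
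\[
\Gamma=\Big\{\alpha\in\{0,1,2,\ldots\}^d:\ \prod_j(\alpha_j+1)\le m\Big\}
\]
can interpolate at any $m$ points \citep{Sauer}. We need a version whose constants do not depend on the points. Write $v^\alpha=\prod_jv_j^{\alpha_j}$ and $|\alpha|=\sum_j\alpha_j$.

\begin{lemma}
\label{lem:power}
Let $v_1,\ldots,v_m\in[0,1]^d$ and $\beta_1,\ldots,\beta_m\in\mathbb R$. Put $u(\alpha)=\sum_l\beta_lv_l^\alpha$ and $u_*=\max_{\alpha\in\Gamma}|u(\alpha)|$. Then $|u(\alpha)|\le(2m)^{2m|\alpha|}u_*$ for all $\alpha$. Moreover, $|u(1,\ldots,1)|\le C_md^{m-1}u_*$, where $C_m$ depends only on $m$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:power}}: Assume $u\not\equiv0$, and let $\lambda=\log(2m)$. Define $\varphi(0)=0$ and $\varphi(a+1)-\varphi(a)=2\lambda\max(m-a,1)$, and put $\Phi(\alpha)=\sum_j\varphi(\alpha_j)$. Since $u$ is bounded, $|u|e^{-\Phi}$ attains its maximum at some $\alpha^*$, and $u(\alpha^*)\ne0$. Because $0\le\Phi(\alpha)\le2\lambda m|\alpha|$, the first claim follows if $\alpha^*\in\Gamma$.

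Suppose that $\alpha_j^*\ge m$ for some $j$. The monic polynomial $\prod_l(t-v_{lj})$ vanishes at every $v_{lj}$, and all increments of $\varphi$ are at least $2\lambda$. Hence
\[
|u(\alpha^*)|\le\sum_{i=1}^m\binom mi|u(\alpha^*-ie_j)|\le\{(1+e^{-2\lambda})^m-1\}|u(\alpha^*)|<|u(\alpha^*)|,
\]
which is impossible. So $\alpha_j^*<m$ for all $j$.

Let $\nu_j=2\lambda(m-\alpha_j^*)+\lambda$. The increments of $\varphi$ are at most $\nu_j-\lambda$ to the right of $\alpha_j^*$, and at least $\nu_j+\lambda$ to its left. Therefore
\begin{equation}
|u(\alpha)|\le|u(\alpha^*)|\exp\{\nu^T(\alpha-\alpha^*)-\lambda\}\qquad\text{for all }\alpha\ne\alpha^*.
\label{eq:concave}
\end{equation}
If $\alpha^*\notin\Gamma$, there are $m+1$ distinct multi-indices $\alpha^0,\ldots,\alpha^m$ that are coordinatewise at most $\alpha^*$. Choose $c\ne0$ with $\sum_ic_iv_l^{\alpha^i}=0$ for $l=1,\ldots,m$, and relabel so that $i=0$ maximizes $|c_i|\exp(\nu^T\alpha^i)$. Multiply the $l$th relation by $\beta_lv_l^{\alpha^*-\alpha^0}$ and sum over $l$. By (\ref{eq:concave}),
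\[
|c_0u(\alpha^*)|\le\sum_{i=1}^m|c_i|\,|u(\alpha^*+\alpha^i-\alpha^0)|\le me^{-\lambda}|c_0u(\alpha^*)|=\tfrac12|c_0u(\alpha^*)|.
\]
This contradiction proves the first claim.

For the second, use the identity
\[
\prod_{j\in J}t_j=\prod_{j\in J}v_{lj}+\sum_{j\in J}(t_j-v_{lj})\prod_{i\in J,\,i<j}v_{li}\prod_{i\in J,\,i>j}t_i .
\]
Apply it with $l=1$ to $t_1\cdots t_d$, then with $l=2$ to each trailing product $\prod_{i>j}t_i$, and continue up to $l=m$. A term that has acquired $m$ linear factors vanishes at each of $v_1,\ldots,v_m$. For each $i<m$ there are at most $d^i$ other terms, each a constant in $[0,1]$ times $i$ factors of the form $t_j-v_{lj}$. Hence
\[
|u(1,\ldots,1)|\le\sum_{i<m}(2d)^i\max_{|\alpha|<m}|u(\alpha)|,
\]
and the first claim applies. \hfill$\square$

\medskip
To prove the theorem, let $\psi_j(t,z)=e^{-\theta_j(t-z)^2}$, $\mu_j(z)=E\psi_j(X_j,z)\ge e^{-\theta_j}$ and $h_j=\psi_j/\mu_j$. With $\beta_l=a_l\prod_{j\in S}\mu_j(z_{lj})$,
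\begin{equation}
g^T(x_T)=\sum_l\beta_l\prod_{j\in T}h_j(x_j,z_{lj}).
\label{eq:gT}
\end{equation}
Fix $x$, and apply Lemma~\ref{lem:power} with $v_{lj}=e^{-\theta_j}h_j(x_j,z_{lj})\in[0,1]$. We have $g(x)=e^{\|\theta\|_1}u(1,\ldots,1)$, and the support $T$ of any $\alpha\in\Gamma$ satisfies $2^{|T|}\le m$. It thus suffices to show $|u(\alpha)|\le C\|g^T\|_\infty$ for such $\alpha$. In the rest of this proof, all bounds depend only on $(m,\gamma)$.

Fix $j\in T$. In the variable $\zeta=e^{2\theta_jz/m}\in[1,e^{2\gamma/m}]$,
\[
h_j(t,z)=e^{-\theta_jt^2}\zeta^{mt}/M_j(\zeta),\qquad M_j(\zeta)=E\{e^{-\theta_jX_j^2}\zeta^{mX_j}\}\ge e^{-\gamma}.
\]
As a function of $\zeta$ on this interval, $M_j(\zeta)\{e^{-\theta_j}h_j(x_j,z)\}^{\alpha_j}$ has bounded derivatives of orders $0,\ldots,m-1$. Interpolate it at the distinct values of $\zeta$ given by $z_{1j},\ldots,z_{mj}$. Divided differences are bounded by derivatives, so Newton's formula gives an interpolating polynomial of degree less than $m$ with bounded coefficients. Since $\zeta^i/M_j(\zeta)=e^{\theta_j(i/m)^2}h_j(i/m,z)$, we obtain
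\[
v_{lj}^{\alpha_j}=\sum_{i=0}^{m-1}c_{ji}\,h_j(i/m,z_{lj})\quad(l=1,\ldots,m),\qquad\sum_i|c_{ji}|\le C .
\]
Multiply over $j\in T$ and use (\ref{eq:gT}). This expresses $u(\alpha)$ as a linear combination of values of $g^T$, with a bounded sum of absolute coefficients. \hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:indep}}: We first show that a univariate expansion cannot be nearly constant.

\begin{lemma}
\label{lem:const}
Let $\phi(t)=\sum_{l=1}^mc_le^{-\theta(t-z_l)^2}$ on $[0,1]$, with $0<\theta\le\gamma$ and $z_l\in[0,1]$. Then $\|\phi\|_\infty\le C\theta^{-m}\|\phi-a\|_\infty$ for every real $a$, where $C$ depends only on $(m,\gamma)$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:const}}: Let $h=1/(2m)$ and $\sum_{i=0}^mb_i\zeta^i=\prod_l(\zeta-e^{2\theta hz_l})$. The function $e^{\theta t^2}\phi(t)$ is a combination of the $e^{2\theta z_lt}$. Hence $\sum_ib_ie^{\theta(t+ih)^2}\phi(t+ih)=0$ for $t\in[0,1/2]$, and so
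\[
|a|\,\Big|\sum_{i=0}^mb_ie^{\theta i^2h^2}(e^{2\theta ht})^i\Big|\le C\|\phi-a\|_\infty .
\]
The sum is a polynomial of degree $m$ in $e^{2\theta ht}$ with leading coefficient at least one, and its argument covers an interval of length at least $\theta h$. By Chebyshev's bound for monic polynomials, its modulus is at least $(\theta h/4)^m$ for some $t$. Thus $|a|\le C\theta^{-m}\|\phi-a\|_\infty$, and the triangle inequality finishes the proof. \hfill$\square$

\medskip
Below, constants depend only on $(m,\gamma,\Lambda,\sigma)$. Since $\kappa\le1/2$, constant factors can be absorbed into powers of $\kappa$. For $j\in S$ and any $z$, $\pr(|X_j-z|\ge1/4)\ge1/(2\Lambda)$. Therefore
\[
E\psi_j(X_j,z)^2\le1-\frac{1-e^{-\theta_j/8}}{2\Lambda}\le\exp\Big(-\frac{\theta_j}{18\Lambda\gamma}\Big).
\]
Assumption 1 gives $\kappa\le\|g\|_2\le\max_l\|K_w(z_l,\cdot)\|_2$. Hence $\|\theta\|_1\le36\Lambda\gamma\log(1/\kappa)$, and also $d\le\|\theta\|_1/\kappa$. Theorem~\ref{thm:ineq} now provides $T\subset S$ with $|T|\le k$ and $\|g^T\|_\infty\ge\kappa^C$.

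Call a nonempty set $U$ {\em good} if $T\subset U\subset S$ and $|U|\le k+1$. For a good set, $\|g^U\|_\infty\ge\|g^T\|_\infty$, because $g^T$ is an average of $g^U$. Let $E_j$ denote integration over $X_j$, and put
\[
g_U=\prod_{j\in U}(1-E_j)\,g^U=\sum_la_l\prod_{j\in U}\{\psi_j(x_j,z_{lj})-\mu_j(z_{lj})\}\prod_{j\in S\setminus U}\mu_j(z_{lj}).
\]
Apply the operators $1-E_j$ one at a time. Just before $1-E_j$ is applied, the function has the form in Lemma~\ref{lem:const} as a function of $x_j$, for all values of the other coordinates. As $\theta_j\ge\kappa$, we get $\|g_U\|_\infty\ge\kappa^{C_1}$ for a constant $C_1$. The function $g_U$ is $2\gamma$-Lipschitz in each coordinate. Choose $c_1$ so that $q\ge4\gamma(k+1)\kappa^{-C_1}$. Then $g_U$ has constant sign and modulus at least $\kappa^{C_1}/2$ on some product of bins.

Let $D(U)$ be the population version of $\hat D(U)$. By independence, for good $U$,
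\[
D(U)=\max_{(I_j)}\Big|E\Big\{g_U(X_U)\prod_{j\in U}\ind(X_j\in I_j)\Big\}\Big|\ge\tfrac12\kappa^{C_1}(\Lambda q)^{-k-1}\ge3\omega,
\]
if $c_2$ is large enough. If $U\not\subset S$, then $D(U)=0$, by independence and $E(\epsilon\mid X)=0$.

Expanding the product in $\hat D(U)$ shows that it is computed from the averages of $\ind(X_j\in I)$ and of $Y\prod_{j\in V}\ind(X_j\in I_j)$ with $|V|\le k+1$. There are at most $(2pq)^{k+2}$ such variables. They are uniformly sub-Gaussian, with means in $[-1,1]$. If every average is within a small constant times $\omega$ of its mean, then $|\hat D(U)-D(U)|\le\omega$ for all $|U|\le k+1$. For large $c_3$, a union bound shows that this event has probability at least $1-\delta$.

On this event, every accepted set lies in $S$, and every good set that is tested is accepted. If $T$ is empty, Step 1 accepts all singletons in $S$. Otherwise Step 1 accepts $T$, and Step 2 accepts $T\cup\{j\}$ for all $j\in S\setminus T$. In both cases the output is $S$. At most $p^k+d^kp$ sets are tested, each in $O(nq^{k+1})$ operations. Since $d$ and $q$ are bounded by powers of $1/\kappa$, the bound on the running time follows. \hfill$\blacksquare$

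\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:sq}}: We start with (a). The queries below become bounded when $Y$ is truncated at a large constant, and can then be rescaled. By Assumption 3, the truncation changes their expectations by a uniformly small amount.

Under Condition E, take $s$ and $q$ from the proof of Theorem~\ref{thm:linear}. Query
\begin{equation}
E\big[e^{\pm sY}\{\ind(X_j\in I)-\Lambda|I|\}\big]
\label{eq:query}
\end{equation}
for each $j$, each of the $q$ bins and both signs. All these values are at most zero if $j\notin S$. By (\ref{eq:tilt}), one of them is at least $e^{-s}/(2q)$ if $j\in S$. Under Condition P, replace the averages in Algorithm 2 by queries.

In general, take a finite $\varepsilon$-net, in the supremum norm, of the admissible regression functions on $[0,1]^d$, and place it on each set of $d$ predictors. For each of these $O(p^d)$ functions $f$, query $E\{f(X)^2-2Yf(X)\}=\|f-f_0\|_2^2-\|f_0\|_2^2$. With a small constant tolerance, the function with the smallest answer has $\|f-f_0\|_2\le2\varepsilon$. Now ask the queries (\ref{eq:query}) with $f(X)$ in place of $Y$. Their values are within $O(\varepsilon)$ of those for the noiseless response $f_0(X)$, which satisfies Condition E. A small constant $\varepsilon$ completes the proof of (a).

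\medskip
For the lower bounds, let $\mJ_r$ be the linear span of the bounded Borel functions on $[0,1]^d$ that depend on at most $r$ coordinates. From here on, integrals and $\|\cdot\|_1$ refer to Lebesgue measure unless another measure is shown. We write $Q=\sum_UQ_U$ for the ANOVA decomposition under the uniform distribution. The next lemma is the usual orthogonality argument \citep{BFJ,JMS}.

\begin{lemma}
\label{lem:sq}
Let $|f|\le1$ and $0\le\rho\le\Lambda$ on $[0,1]^d$, and suppose that
\begin{equation}
\int\rho\,(P+fQ)=\int P\qquad\text{for all }P,Q\in\mJ_r .
\label{eq:hide}
\end{equation}
For a set $S$ of $d<p$ predictors, let $X_S$ have density $\rho$, and let the other predictors be uniform and independent of each other and of $X_S$. Let $Y\in\{-1,1\}$ satisfy $E(Y\mid X)=f(X_S)$. An algorithm with tolerance $\tau$ that selects in this family makes at least $\tau^2(p/d)^{r+1}/(24\Lambda^2)$ queries.
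\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:sq}}: Let $E_0$ refer to the uniform distribution on $[0,1]^p\times\{-1,1\}$, and $E_S$ to the distribution in the lemma. The likelihood ratio is $L_S=\rho(x_S)\{1+yf(x_S)\}\le2\Lambda$. By (\ref{eq:hide}), for each $y$, $L_S-1$ has no ANOVA component in $x$ of order at most $r$. For any query $\phi$, the Cauchy--Schwarz inequality gives
\[
(E_S\phi-E_0\phi)^2\le4\Lambda^2\sum_{U\subset S,\ |U|>r}E_0\phi_U^2 .
\]
Draw $S$ uniformly. Then $\pr(U\subset S)\le(d/p)^{|U|}$ and $\sum_UE_0\phi_U^2\le1$. By Markov's inequality, $E_0\phi$ is an invalid answer with probability at most $4\Lambda^2\tau^{-2}(d/p)^{r+1}$.

Answer each query by $E_0\phi$ whenever this is valid. For a fixed random seed, the run in which all answers are $E_0\phi$ has queries and an output that do not depend on $S$. Thus an algorithm with $N$ queries succeeds with probability at most $4N\Lambda^2\tau^{-2}(d/p)^{r+1}+1/\binom pd$. The last term is at most $1/2$, and the bound follows. \hfill$\square$

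\medskip
The distributions in Lemma~\ref{lem:sq} satisfy Assumption 3 with $\sigma=1$, by Hoeffding's lemma. They satisfy Assumption 2 if $\rho\ge1/\Lambda$. If in addition $f$ is a non-constant expansion with $b=0$ and $\sum_l|a_l|=1$, they satisfy Assumption 1 with some $\kappa$ that does not depend on $p$.

For (b), take $\rho=1$, $\Lambda=\gamma=1$ and
\[
f(x)=2^{-k}\prod_{j\le k}\big\{e^{-x_j^2}-e^{-(x_j-1)^2}\big\}\prod_{k<j\le d}e^{-x_j^2}.
\]
This is a combination of $2^k\le m$ kernels. Each of its first $k$ factors integrates to zero, so (\ref{eq:hide}) holds with $r=k-1$.

\medskip
For (c), it suffices to treat $d=102r$. Further coordinates can be made independent and uniform, with a factor $e^{-\gamma x_j^2}$ in $f$, and this preserves (\ref{eq:hide}). Let $N=50r$, and split the coordinates into blocks $A_1,A_2$ of size $N+r$. With $\|x\|$ the Euclidean norm, define
\[
u_i(x)=50\sum_{j\in A_i}x_j-2N,\qquad F=e^{u_1}+e^{u_2}-2,\qquad f(x)=e^{-\gamma\|x\|^2}F(x).
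\]
For $\gamma\ge25$, $f$ is a combination of three Gaussian kernels with all weights equal to one. Their centers are $0$ and $25/\gamma$ times the indicator vectors of $A_1$ and $A_2$. We will find $\gamma$, $\Lambda$ and a function $\rho$ with values in $[1/\Lambda,\Lambda]$ that satisfy (\ref{eq:hide}). Rescaling $f$ does not affect (\ref{eq:hide}), so Lemma~\ref{lem:sq} will then give (c).

The first step reduces functions in $\mJ_r$ to polynomials in $(u_1,u_2)$. It is a continuous counterpart of the method that \citet{Sherstov} used for intersections of two halfspaces on the Boolean cube.

\begin{lemma}
\label{lem:pi}
Let $J=(N-1,2N+1)$. There are probability measures $\pi_s$, $s\in J$, on $[0,3)^N$ with the following properties. The coordinates sum to $s$ under $\pi_s$. The measure $\int_J\pi_s\,ds$ has density at most one. For every bounded Borel function $\phi$ of at most $r$ coordinates, $\int\phi\,d\pi_s$ is a polynomial in $s$ of degree at most $2r$.
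\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:pi}}: Let $t_1,\ldots,t_{N-1}$ be independent and uniform on $[0,1)$, and let $t_N$ be the fractional part of $s-\sum_{j<N}t_j$. For every $s$, any $N-1$ of the $t_j$ are independent and uniform. The number $W=s-\sum_{j\le N}t_j$ is an integer in $[0,2N]$. Give each coordinate two tokens, and choose $W$ of the $2N$ tokens uniformly at random. Let $\nu_j$ count the chosen tokens of coordinate $j$, and let $\pi_s$ be the law of $t+\nu$. The coordinates then sum to $s$.

For $\phi\ge0$, changing variables from $s$ to $(t_N,W)$ bounds $\int_J\int\phi\,d\pi_s\,ds$ by
\[
\int_{[0,1)^N}\sum_{\nu\in\{0,1,2\}^N}\phi(t+\nu)\,dt=\int_{[0,3)^N}\phi .
\]
This proves the second property.

Finally, let $\phi$ depend on a set $V$ of at most $r$ coordinates. Given $t$, a specified pattern with $i$ chosen tokens among the $2|V|$ tokens of $V$ has probability $(W)_i(2N-W)_{2|V|-i}/(2N)_{2|V|}$, in falling factorial notation. This is a polynomial of degree at most $2r$ in $W=s-\sum_jt_j$. After expansion, $E\{\phi(t+\nu)\mid t\}$ is a sum of terms, each a power $s^a$ with $a\le2r$ times a function of at most $3r$ of the $t_j$. Since $3r<N$, the expectations of these functions do not depend on $s$. \hfill$\square$

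\begin{lemma}
\label{lem:two}
There are a constant $C$ and a probability density $\rho_0\le2^d$, both depending only on $r$, such that $\rho_0$ is supported on $\{\|x\|^2\ge6r\}$ and, for all $P,Q\in\mJ_r$,
\begin{gather}
\|Q\|_1\le C\int_{\|x\|^2\le3r}(FQ)_+,\label{eq:near}\\
\int\rho_0P=\int P,\qquad\|P\|_1\le2^{d/2}\int\rho_0|P|.\label{eq:far}
\end{gather}
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:two}}: We first claim that every polynomial $R(u_1,u_2)$ of degree at most $2r$ in each variable satisfies
\begin{equation}
\max_{|u_1|,|u_2|\le N+1}|R|\le C\int_{(-1,1)^2}\{(e^{u_1}+e^{u_2}-2)R\}_+\,du .
\label{eq:poly}
\end{equation}
By homogeneity and compactness, it is enough to show that the integral is positive for $R\ne0$. If it is zero, then $R$ vanishes on the curve $e^{u_1}+e^{u_2}=2$ near the origin, because the first factor changes sign there. Divide $R$ by the highest power of $u_1-\log2$ that divides it, and call the quotient $R_1$. By analyticity, $R_1\{u_1,\log(2-e^{u_1})\}=0$ for all $u_1<\log2$. As $u_1\uparrow\log2$ along this curve, $u_2\to-\infty$ and $(u_1-\log2)u_2^a\to0$ for every $a$. The non-zero polynomial $R_1(\log2,u_2)$ would therefore tend to zero as $u_2\to-\infty$. This is impossible, and (\ref{eq:poly}) follows.

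Let $T$ contain exactly $r$ coordinates from each block, and fix $x_T$. Independently for $i=1,2$, let the other $N$ coordinates of $A_i$ be $1/50$ times a draw from $\pi_{s_i}$. Write $E_s$ for the resulting expectation, where $s=(s_1,s_2)\in J^2$. The random point satisfies $\|x\|^2\le2r+2N(3/50)^2<3r$, and
\[
u_i(x)=s_i+50\sum_{j\in T\cap A_i}x_j-2N
\]
is not random. As $s_i$ ranges over $J$, $u_i$ covers $(-1,1)$ and stays in $[-N-1,N+1]$. By Lemma~\ref{lem:pi}, $E_sQ$ is a polynomial in $(u_1,u_2)$ of degree at most $2r$ in each variable. Put $\mathcal A_TQ(x_T)=|J|^{-2}\int_{J^2}E_sQ\,ds$. Since $F$ is constant under $E_s$, (\ref{eq:poly}) and Jensen's inequality give
\[
|\mathcal A_TQ(x_T)|\le C\int_{J^2}E_s(FQ)_+\,ds .
\]
Integrating over $x_T$ and using the density bound in Lemma~\ref{lem:pi}, we see that $\|\mathcal A_TQ\|_1$ is bounded by the right side of (\ref{eq:near}).

The operator $\mathcal A_T$ integrates the coordinates outside $T$ against a fixed bounded probability density, so it is bounded on $L_1$. Given $U$ with $|U|\le r$, choose $T\supset U$. Then $\mathcal A_TQ_U=Q_U$, and $\mathcal A_TQ_{U'}$ has no $U$-component unless $U'\supset U$. Taking $U$-components of $\mathcal A_TQ$ gives
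\[
\|Q_U\|_1\le C\|\mathcal A_TQ\|_1+C\sum_{U'\supsetneq U}\|Q_{U'}\|_1 .
\]
The components of $Q$ of order above $r$ vanish. Downward induction on $|U|$ proves (\ref{eq:near}).

To construct $\rho_0$ we use the Gilbert--Varshamov argument. The entropy bound for binomial sums gives $\sum_{i\le2r}\binom di<2^{0.14d}$ and $\sum_{i\le d/4}\binom di<2^{0.82d}$. By the first bound, we can choose the $d$ columns of a binary matrix with $\lceil0.14d\rceil$ rows greedily, so that any $2r$ of them are linearly independent modulo two. The Hamming balls of radius $d/4$ around its row space cover at most $2^{0.96d+1}<2^d$ points. Hence some translate $\mathcal C$ of the row space consists of words with more than $d/4$ ones. Any $2r$ bits of a uniform element of $\mathcal C$ are independent and uniform.

Write $x=(\beta+t)/2$ with $\beta\in\{0,1\}^d$ and $t\in[0,1)^d$, and let $\rho_0$ be the uniform density on $\{x:\beta\in\mathcal C\}$. On this set $\|x\|^2\ge d/16>6r$. For fixed $t$, both $P$ and $P^2$ have the same mean over $\mathcal C$ as over $\{0,1\}^d$. The mean of $|P|$ over $\{0,1\}^d$ is thus at most the root mean square of $P$ over $\mathcal C$. This in turn is at most $|\mathcal C|^{1/2}$ times the mean of $|P|$ over $\mathcal C$. Integrating over $t$ gives (\ref{eq:far}). \hfill$\square$

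\medskip
We can now construct $\rho$. Let $P,Q\in\mJ_r$ and $G=P+fQ$. In the next two displays, $C$ depends only on $r$. Since $FQ=e^{\gamma\|x\|^2}(G-P)$, (\ref{eq:near}) gives
\begin{equation}
\|Q\|_1\le Ce^{3r\gamma}(\|G_+\|_1+\|P\|_1).
\label{eq:Q}
\end{equation}
On the support of $\rho_0$ we have $P_+\le G_++Ce^{-6r\gamma}|Q|$. By (\ref{eq:far}) and (\ref{eq:Q}),
\[
\int P=2\int\rho_0P_+-\int\rho_0|P|\le C\|G_+\|_1+(Ce^{-3r\gamma}-2^{-d/2})\|P\|_1 .
\]
Fix $\gamma\ge25$ so large that the coefficient of $\|P\|_1$ is negative. By (\ref{eq:Q}) again, $\|G_-\|_1$ is at most a constant times $\|G_+\|_1+\|P\|_1$. Consequently there is $\Lambda\ge1$, depending only on $r$, such that for all $P,Q\in\mJ_r$,
\begin{equation}
\int P\le\Lambda\|G_+\|_1-\Lambda^{-1}\|G_-\|_1=\max_{\rho\in\mathcal K}\int\rho\,(P+fQ),
\label{eq:dual}
\end{equation}
where $\mathcal K=\{\rho\in L_\infty:\Lambda^{-1}\le\rho\le\Lambda\}$. This set is convex and weak-$*$ compact.

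Take finitely many pairs $(P_i,Q_i)$. The vector $(\int P_i)_i$ belongs to the compact convex set of vectors $(\int\rho\,(P_i+fQ_i))_i$ with $\rho\in\mathcal K$. Otherwise a separating hyperplane would give a linear combination of the pairs that violates (\ref{eq:dual}). Each equation in (\ref{eq:hide}) defines a weak-$*$ closed subset of $\mathcal K$, and we have shown that any finitely many of these subsets intersect. By compactness, some $\rho\in\mathcal K$ satisfies all the equations. This proves (c). \hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Corollary~\ref{cor}}: By Theorems~\ref{thm:linear} and~\ref{thm:indep}, the selected set is $S$ with probability tending to one. It therefore suffices to analyze the following procedure with $S$ given. Minimize the residual sum of squares over a grid of mesh $1/n$ for $b,a_l\in[-1,1]$, $z_{l,S}\in[0,1]^d$ and $\theta_S\in[\kappa,\gamma]^d$. The grid gives $O(n^{(m+1)(d+1)})$ uniformly bounded functions, one of which is within $O(1/n)$ of $f_0$. Bernstein's inequality for the excess squared loss and a union bound show that the minimizer $\tilde f$ has $\|\tilde f-f_0\|_2^2=O_P\{\log(n)/n\}$.

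It remains to move the centers of $\tilde f$ to observations. Fix $\binom{2d}{d}$ points of $(0,1)^d$ at which interpolation by polynomials of total degree at most $d$ is uniquely solvable. For some $c>0$, the Lagrange polynomials remain uniformly bounded on the cube when each point is moved by at most $c$. Put $h=n^{-1/(2d)}$. For each center $\tilde z_l$, scale this configuration into a subcube of side $h$ that contains $\tilde z_{l,S}$. Since $nh^d=n^{1/2}$, Assumption 2 implies that, with probability tending to one, every point of $[0,1]^d$ is within $ch$ of some $x_{i,S}$. Replace the scaled points by such observations.

The Lagrange polynomials evaluated at $\tilde z_{l,S}$ give bounded weights $\lambda_{li}$, at most $\binom{2d}{d}$ of them non-zero, that reproduce all polynomials of degree at most $d$. Let $\hat w$ be the weight vector of $\tilde f$. Taylor's theorem in the center gives
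\[
\Big\|K_{\hat w}(\tilde z_l,\cdot)-\sum_i\lambda_{li}K_{\hat w}(x_i,\cdot)\Big\|_\infty=O(h^{d+1})=o(n^{-1/2}).
\]
Making this replacement in each of the $m$ terms of $\tilde f$ gives $\hat f$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem[Allen(2013)]{Allen}
Allen, G. I. (2013). Automatic feature selection via weighted kernels and regularization. {\em J. Comput. Graph. Statist.} 22, 284--299.

\bibitem[Am\'endola and Rodriguez(2026)]{AR}
Am\'endola, C. and Rodriguez, J. I. (2026). A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558.

\bibitem[Ax(1971)]{Ax}
Ax, J. (1971). On Schanuel's conjectures. {\em Ann. of Math.} 93, 252--268.

\bibitem[Azadkia and Chatterjee(2021)]{AC}
Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. {\em Ann. Statist.} 49, 3070--3102.

\bibitem[Blum et al.(1994)]{BFJ}
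Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. {\em Proc. STOC}.

\bibitem[Chen et al.(2017)]{DOSK}
Chen, J., Zhang, C., Kosorok, M. R. and Liu, Y. (2017). Double sparsity kernel learning with automatic variable selection and data extraction. arXiv:1706.01426.

\bibitem[Chen and Meka(2020)]{CMeka}
Chen, S. and Meka, R. (2020). Learning polynomials in few relevant dimensions. {\em Proc. COLT}.

\bibitem[Chen and Moitra(2019)]{CM}
Chen, S. and Moitra, A. (2019). Beyond the low-degree algorithm: mixtures of subcubes and their applications. {\em Proc. STOC}. arXiv:1803.06521.

\bibitem[Comminges and Dalalyan(2012)]{CD}
Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. {\em Ann. Statist.} 40, 2667--2696.

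\bibitem[Devroye and Lugosi(2001)]{DL}
Devroye, L. and Lugosi, G. (2001). {\em Combinatorial Methods in Density Estimation}. Springer.

\bibitem[Fan and Lv(2008)]{FL}
Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. {\em J. R. Stat. Soc. B} 70, 849--911.

\bibitem[Joshi et al.(2024)]{JMS}
Joshi, N., Misiakiewicz, T. and Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

\bibitem[Kearns(1998)]{Kearns}
Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. {\em J. ACM} 45, 983--1006.

\bibitem[Li et al.(2012)]{LZZ}
Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. {\em J. Amer. Statist. Assoc.} 107, 1129--1139.

\bibitem[{\L}ojasiewicz(1965)]{Loj}
{\L}ojasiewicz, S. (1965). {\em Ensembles semi-analytiques}. IH\'ES lecture notes.

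\bibitem[Mai and Zou(2015)]{MZ}
Mai, Q. and Zou, H. (2015). The fused Kolmogorov filter: a nonparametric model-free screening method. {\em Ann. Statist.} 43, 1471--1497.

\bibitem[Okuno(2026)]{Okuno}
Okuno, A. (2026). Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334.

\bibitem[Ruan et al.(2021)]{RLJ21}
Ruan, F., Liu, K. and Jordan, M. I. (2021). Taming nonconvexity in kernel feature selection: favorable properties of the Laplace kernel. arXiv:2106.09387.

\bibitem[Ruan et al.(2025)]{RLJ25}
Ruan, F., Liu, K. and Jordan, M. I. (2025). A compositional kernel model for feature learning. arXiv:2509.14158.

\bibitem[Sauer(2018)]{Sauer}
Sauer, T. (2018). Prony's method in several variables: symbolic solutions by universal interpolation. {\em J. Symbolic Comput.} 84, 95--112.

\bibitem[Sherstov(2013)]{Sherstov}
Sherstov, A. A. (2013). Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. {\em Combinatorica} 33, 73--96.

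\bibitem[Tur\'an(1984)]{Turan}
Tur\'an, P. (1984). {\em On a New Method of Analysis and Its Applications}. Wiley.

\bibitem[Wang(2026)]{Wang}
Wang (2026). Preprint on the finiteness of the number of modes of homoscedastic Gaussian mixtures, as cited in Okuno (2026).

\end{thebibliography}

\end{document}
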